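# Embedding Non-Invertible Hybrid Systems into Well-Posed Latent Vector Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every continuous semiflow on a compact metric space of dimension $n$ is conjugate to a subsystem of an autonomous ODE on $\mathbb R^m$ with unique forward solutions, whenever $m>2n$. No smoothness or invertibility is assumed, and a generic encoder works. Away from equilibria, the vector field can be given any modulus of continuity that fails Osgood's condition. In particular, it can be Hölder of every exponent below one. The dimension and the modulus are both optimal. As a consequence, hybrid systems with plastic impacts, sliding, Zeno points, grazing or corners have exact latent ODE models, which Neural ODEs approximate stably.

## 1 Introduction

A hybrid system alternates continuous motion with instantaneous resets. One way to learn it is to encode the state, integrate a Neural ODE [4] in the latent space, and decode. Teng, Liu and Sreenath [18] support this approach with an embedding theorem. If the guard is smooth and transversal, the reset is a diffeomorphism, and resets cannot repeat instantly, then an $n$-dimensional system embeds in $\mathbb R^m$, $m>2n$, with a continuous vector field on the image.

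Two obstacles remain. First, a continuous field need not determine its solutions. The encoder $z=x^3$ turns $\dot x=1$ into $\dot z=3z^{2/3}$, whose solutions may rest at $0$ for any length of time. Second, the hypotheses exclude much of what distinguishes hybrid from smooth dynamics. Plastic impacts, sliding modes and Zeno points make distinct trajectories *merge*, as the inelastic bouncing ball already shows. No Lipschitz field reproduces this. We therefore ask: ***Which hybrid systems are exactly represented by a well-posed latent ODE, in what dimension, and with what regularity?***

**Contribution:** The ***general*** result (Theorem 1) is that finite dimension is the only requirement on a compact semiflow. The bound $m>2n$ survives, uniqueness holds on the whole latent space, and Osgood's condition is the exact regularity threshold away from equilibria. The ***hybrid*** result (Theorem 2) gives exact latent models and their stable approximation, even when executions depend discontinuously on the initial state.

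## 2 Related Work

The hybrifold [17] glues each guard point to its reset image. For transversal guards and invertible resets it has a smooth structure in which the flow is smooth [17; 3, Theorem 3]. Whitney's theorem then gives a smooth latent field. For more general systems, gluing or suspension [12] yields at best a continuous semiflow on a metric space, which is our starting point.

A parallel question arises for attractors of dissipative PDEs. Robinson [16] embeds their time-one maps. Pinto de Moura, Robinson and Sánchez-Gabites [15] obtain an ODE with unique solutions, assuming that the original field is Lipschitz on the attractor $\mathcal A$ and that $\mathcal A-\mathcal A$ has finite Assouad dimension. Their uniqueness comes from Osgood's criterion, which forbids merging. Refinements of the Bebutov–Kakutani theorem [7] embed flows in an infinite-dimensional function space.

Our proof borrows several ideas. Category arguments on local sections appear in [7], and generic uniqueness for unconstrained ODEs is due to Orlicz [14]. Fragmentation of isotopies is classical [1]. Johansson and Mescolini [10] use the fact that rescaling makes a smooth field small in every non-Lipschitz modulus. The successive removal of a defect follows the pattern of Nash [13].

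## 3 Preliminary

### 3.1 Semiflows and Vector Fields

A *semiflow* on a compact metric space $(X,d)$ is a jointly continuous family $\phi_t:X\to X$, $t\ge0$, with $\phi_0=\mathrm{id}$ and $\phi_{t+s}=\phi_t\phi_s$. We write $E$ for its set of equilibria and $X'=X\setminus E$.

Let $\mathcal D^m$ consist of the continuous $f:X\to\mathbb R^m$ for which a continuous $\dot f$ satisfies
$$f(\phi_tx)-f(x)=\int_0^t\dot f(\phi_sx)\,ds .$$
It is a separable Banach space under $\sup|f|+\sup|\dot f|$.

Let $C_0$ be the space of continuous vector fields on $\mathbb R^m$ that vanish at infinity. A field is *forward unique* if every initial point has exactly one solution on $[0,\infty)$. We use the Arzelà–Ascoli theorem in the following form.

**(K)** Let $F\in C_0$. If $C^1$ curves $z_k$ have bounded durations, convergent initial points and $\sup|\dot z_k-F(z_k)|\to0$, then a subsequence converges uniformly to a solution of $F$.

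A *modulus* is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is *non-Osgood* if $\int_0^1ds/\omega(s)<\infty$, which implies $s/\omega(s)\to0$ as $s\to0$. An example is $s\log^2(1/s)$ near $0$. A field is *$\omega$-continuous* if
$$\|F\|_\omega=\sup|F|+\sup_{z\ne z'}\frac{|F(z)-F(z')|}{\omega(|z-z'|)}<\infty .$$

### 3.2 Generic Property and Dimension

A property is *generic* if it holds on a residual set. We use the following facts about covering dimension of compact metric spaces $\Sigma$ [5, 9].

**(D1)** If $\dim\Sigma\le k$, there are finite partitions of unity with arbitrarily small supports and at most $k+1$ nonzero terms at each point. For $m>2k$, a generic continuous map $\Sigma\to\mathbb R^m$ is injective.

**(D2)** Let $\dim Y\le k$. Each of the following implies $\dim\Sigma\le k$: there are maps $\Sigma\to Y$ with arbitrarily small fibers; there is a map $\Sigma\to Y$ with totally disconnected fibers; $\Sigma$ is a countable union of closed sets of dimension at most $k$.

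**(D3)** $\dim(\Sigma\times[0,1])=\dim\Sigma+1$ if $\Sigma\ne\emptyset$.

### 3.3 Hybrid Systems

Let $\mathcal H=(M,S,V,r)$ have a compact state space $M$ in some Euclidean space, with $\dim M\le n$, guard $S$, vector field $V$ and reset $r$. We only use its *executions*. These are right-continuous paths $\xi_x:[0,\infty)\to M$, one for each $x\in M$, with $\xi_x(t+s)=\xi_{\xi_x(t)}(s)$. Here $\xi_x(0)$ is the state after any immediate resets. A rule for continuing past Zeno times is part of the data.

The *execution space* $X_{\mathcal H}$ is the closure of $\{\xi_x\}$ in $L^1(e^{-t}dt)$. The time shift acts continuously on it. States before and after a reset define the same element, so the gluing is automatic.

**Assumption 1.** The space $X_{\mathcal H}$ is compact. Each $\xi\in X_{\mathcal H}$ is Lipschitz on some interval $[0,\epsilon]$. The elements with a given value $\xi(0+)$ form a totally disconnected set.

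**Lemma 1.** *Assumption 1 implies $\dim X_{\mathcal H}\le n$. It holds in either of these cases.*

*(a) The map $x\mapsto\xi_x$ is continuous, and every execution begins with a Lipschitz piece.*

*(b) The field $V$ is Lipschitz, there are finitely many closed guards with continuous resets, the number of resets per unit time is bounded, and each integral curve of $V$ meets the guards at countably many times.*

*Proof.* The elements that are $j$-Lipschitz on $[0,1/j]$ form a closed set, on which $\xi\mapsto\xi(0+)\in M$ is continuous. Now apply (D2).

In case (a), $X_{\mathcal H}=\{\xi_x\}$ is compact, and $\xi_x$ is determined by $\xi_x(0)$.

In case (b), fix $T$. Any sequence of executions has a subsequence with the same list of resets on $[0,T]$ and with convergent reset times and initial states. Hence $X_{\mathcal H}$ is compact, and on $[0,T]$ its elements are finite concatenations of integral curves joined by resets. Only countably many such concatenations have a given initial value. A connected set of elements with that value therefore restricts to one path on every $[0,T]$. ∎

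Case (a) includes plastic impacts at transversal guards and forward unique Filippov systems. It also includes the inelastic bouncing ball, at rest after its Zeno time. Case (b) allows grazing, corners and order-dependent simultaneous impacts.

## 4 Problem Formulation

**Problem 1.** Find an encoder, a decoder and a continuous, forward unique field on $\mathbb R^m$ whose semiflow $\Phi$ satisfies, for all $x\in M$ and $t\ge0$,
$$\Phi_t(\operatorname{enc}x)=\operatorname{enc}\xi_x(t),\qquad \operatorname{dec}\Phi_t(\operatorname{enc}x)=\xi_x(t).\tag{1}$$

These identities say that the latent and state consistency losses of [18] vanish. By Lemma 1, it suffices to solve the following.

**Problem 2.** Embed an arbitrary finite-dimensional compact semiflow in a forward unique ODE.

## 5 Main Result

**Theorem 1 (Well-Posed Extrinsic Representation).** *Let $\phi$ be a semiflow on a compact metric space $X$ with $\dim X\le n$, $n\ge1$. Let $m>2n$, and let $\omega$ be a non-Osgood modulus. There are $f\in\mathcal D^m$ and $F\in C_0$ such that:*

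- **(C-1)** *$f$ is a topological embedding;*
- **(C-2)** *$\dot f=F\circ f$;*
- **(C-3)** *$F$ is forward unique on $\mathbb R^m$;*
- **(C-4)** *$F$ is locally $\omega$-continuous on $\mathbb R^m\setminus f(E)$.*

*Such $f$ are dense in $\mathcal D^m$. For a generic $f$, some $F$ satisfies (C-1)–(C-3).*

*Proof.* Appendix A contains the proof. Its plan is as follows.

A semiflow has no flow boxes in the usual sense, since a point does not determine its past. We replace them by maps that factor through finitely many *later* sections, and obtain generic injectivity. A barrier then prevents solutions from leaving the equilibria, while allowing them to arrive in finite time.

Next we smooth the field. The resulting defect in (C-2) is moved backward in time into disjoint windows. There we cancel it by smooth perturbations of the field, called kicks. A non-Osgood field can shrink a ball by any factor in a short time, so a kick of small displacement is cheap in $\|\cdot\|_\omega$, however complicated it is. The kicks accumulate on discs from the upstream side only. Solutions can therefore merge there but cannot branch. Adding ever denser windows gives an injective limit. ∎

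Thus a compact semiflow is a subsystem of a continuous, forward unique ODE if and only if it is finite-dimensional.

**Corollary 1 (Regularity everywhere).** *If $\phi$ has no equilibria, $F$ is locally $\omega$-continuous on all of $\mathbb R^m$. For arbitrary $\phi$, the same holds for its product with a rotating circle whenever $m>2n+2$.*

*Proof.* The product has no equilibria and has dimension at most $n+1$. ∎

## 6 Learning $\mathcal H$ by Latent Neural ODE

**Theorem 2.** *Under Assumption 1, Problem 1 has a solution for every $m>2n$, with a field $F$ as in Theorem 1. The encoder is continuous exactly where $x\mapsto\xi_x$ is.*

*Moreover, for all $T,\epsilon>0$ there are $\delta>0$ and a continuous decoder $\operatorname{dec}_\epsilon$ with the following property. Let $\hat F,\hat D$ be continuous and within $\delta$ of $F,\operatorname{dec}_\epsilon$ on the unit neighborhood of $\operatorname{enc}(M)$. Then every solution $\hat z$ of $\hat F$ with $|\hat z(0)-\operatorname{enc}x|\le\delta$ satisfies*
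$$\sup_{t\le T}|\hat z(t)-\operatorname{enc}\xi_x(t)|<\epsilon,\qquad\int_0^T|\hat D(\hat z(t))-\xi_x(t)|\,dt<\epsilon .$$

*Proof.* Apply Theorem 1 to the shift on $X_{\mathcal H}$. Set $\operatorname{enc}x=f(\xi_x)$ and $\operatorname{dec}f(\xi)=\xi(0+)$. Then (C-1)–(C-3) give (1) and the continuity claim.

Define $\operatorname{dec}_\epsilon f(\xi)=\eta^{-1}\int_0^\eta\xi$, and extend it continuously to $\mathbb R^m$. As $\eta\to0$, moving averages converge in $L^1[0,T]$, uniformly on the compact set $X_{\mathcal H}$. Fix $\eta$ so that the error is below $\epsilon/2$. By (K) and (C-3), $\hat z(t)\to\Phi_t(\operatorname{enc}x)$ as $\delta\to0$, uniformly in $x$ and $t\le T$. ∎

By universal approximation [8], $\hat F$ and $\hat D$ can be MLPs. So can the encoder when it is continuous. The latent dimension does not depend on $\epsilon$ or $T$.

## 7 Analytical Examples

**Example 1 (The dimension is optimal).** The $n$-skeleton of a $(2n+2)$-simplex does not embed in $\mathbb R^{2n}$ [19]. With the constant semiflow, it shows that Theorem 1 fails for $m=2n$.

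**Example 2 (The modulus is optimal).** Suppose two orbits merge at a point of $X'$, as when a segment runs into a periodic orbit. If $\int_0^1ds/\omega=\infty$, Osgood's theorem [2] gives backward uniqueness wherever the field is locally $\omega$-continuous. So (C-1), (C-2) and (C-4) are incompatible. Theorem 1 therefore holds for a modulus if and only if it is non-Osgood.

**Example 3 (Merging can force unbounded sensitivity).** Let $\pi$ map the Cantor set $C$ onto $[0,1]$, and put $\Sigma_k=[0,1]\times C^k$. Let $\Sigma$ be the one-point compactification of $\bigsqcup_{k\ge0}\Sigma_k$. Define
$$r(s,c_1,\dots,c_k)=(\pi(c_1),c_2,\dots,c_k),\qquad r(\Sigma_0)=r(\infty)=\infty .$$
Flow at unit speed on $\Sigma\times[0,1]$ and reset by $r$. This system has dimension two, and every orbit lands on the same periodic orbit in finite time.

Suppose an embedding in $\mathbb R^m$ made the time-one map, and hence $r$, Lipschitz. Every fiber of $r:\Sigma_k\to\Sigma_{k-1}$ contains an arc. By Eilenberg's coarea inequality [6, 2.10.25] and induction, $\Sigma_k$ would have positive $(k+1)$-dimensional Hausdorff measure. This is impossible for $k=m$.

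## 8 Discussions and Limitations

**Equilibria:** At $f(E)$ we prove continuity and forward uniqueness only. We do not know whether the modulus $\omega$ can be achieved there without the clock of Corollary 1.

**Optimization:** Theorem 2 concerns representation and stability. It gives no rate and no guarantee for gradient descent. Example 3 shows that bounded sensitivity cannot be added in this generality.

**Scope:** We treat autonomous systems. The image $f(X)$ is forward invariant but need not be attracting.

## 9 Conclusions

Neither smooth guards nor invertible resets are needed for a well-posed latent ODE. More than $2n$ latent dimensions suffice for every $n$-dimensional compact semiflow, and away from equilibria Osgood's criterion is the only limit on regularity.

## Appendix A Proof of Theorem 1

### A.1 Generic Encoders

For continuous $u$, the average $T^{-1}\int_0^Tu\circ\phi_t\,dt$ lies in $\mathcal D^m$ and has derivative $(u\circ\phi_T-u)/T$. It equals $u$ on $E$ and tends uniformly to $u$ as $T\to0$. Composing averages with smooth functions gives cutoff functions in $\mathcal D^1$. By Tietze's theorem, the restriction $\mathcal D^m\to C(E,\mathbb R^m)$ is onto, hence open.

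**Lemma 2 (Sections).** *Let $\Sigma\subset X$ be compact. Suppose a continuous function $\theta$, defined near $\Sigma$, is constant on $\Sigma$ and has a continuous derivative $\dot\theta>0$ along orbits. Then $\dim\Sigma\le n-1$.*

*Proof.* For small $\eta$, send $(\sigma,s)\in\Sigma\times[0,1]$ to the first point on the orbit of $\sigma$ where $\theta$ has increased by $\eta s$. This map is continuous. Its value determines $s$, and determines $\sigma$ up to an error that vanishes with $\eta$. Apply (D2) and (D3). ∎

A *box* is a compact set $Q$ with a function $\theta\in\mathcal D^1$ such that $\dot\theta>0$ on $Q$ and orbits from $Q$ stay in $Q$ until $\theta$ reaches $b=\max_Q\theta$. A *core* is a compact subset of $\operatorname{int}Q\cap\{\theta<b\}$.

Every $p\in X'$ has a core neighborhood in an arbitrarily small box. Indeed, choose $T$ with $\phi_Tp\ne p$, and let $\theta$ be the average of $d(\cdot,p)$, so that $\dot\theta(p)>0$. Then flow a small closed neighborhood of $p$ forward to a level slightly above $\theta(p)$.

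Call a subset of $\mathbb R^m$ *thin* if it lies in finitely many Lipschitz images of $[0,1]^n$. Since $m>2n$, the difference set of two thin sets has measure zero.

**Lemma 3 (Separation).** *Let $K,K'$ be cores of disjoint boxes, where $K'$ may be absent, and let $P$ be compact and thin. After an arbitrarily small change supported in the boxes, any $f\in\mathcal D^m$ satisfies $f(K)\cap(f(K')\cup P)=\emptyset$ and $\dot f\ne0$ on $K$.*

*Proof.* In each box, divide $[\min_Q\theta,b]$ into equal intervals $[s_{j-1},s_j]$ of length $\ell$. Put $\Sigma_j=Q\cap\theta^{-1}(s_j)$, and let $p_j:Q\cap\{\theta\le s_j\}\to\Sigma_j$ be the forward projection along orbits.

Let $\mathcal T$ be the Banach space of tuples $h_j\in C^1([s_{j-1},s_j],C(\Sigma_j,\mathbb R^m))$, for both boxes, such that
$$(h_j,\partial_sh_j)(s_j,\sigma)=(h_{j+1},\partial_sh_{j+1})(s_j,p_{j+1}\sigma).\tag{2}$$
Each tuple defines a map $\hat h(x)=h_j(\theta(x),p_jx)$ on the boxes. This map and its derivative along orbits are continuous.

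These maps approximate $f$. Put $f'=\dot f/\dot\theta$, and prescribe the value and derivative of $h_j$ at $s_{j-1}$ to be $(f(\sigma)-\ell f'(\sigma),f'(\sigma))$. Then (2) prescribes $(f(\sigma)+o(\ell),f'(\sigma)+o(1))$ at $s_j$, uniformly as $\ell\to0$. At the top level take $(f,f')$. Cubic Hermite interpolation gives $\partial_sh_j=f'(\sigma)+o(1)$. Hence $\hat h\to f$ together with its derivative. Fix a small $\ell$.

For $0<\eta<\ell$, restrict each $h_j$ to $[s_{j-1},s_j-\eta]$. This maps $\mathcal T$ onto the full product of the corresponding $C^1$ spaces, so it is an open map. In that product consider the following open condition: the maps of the first box have nonzero $s$-derivative, and their images miss $P$ and the images from the second box.

This condition is dense. By Lemma 2 and (D1), approximate each $h_j$ by $\sum_v\lambda_v(\sigma)\gamma_v(s)$, where the $\gamma_v$ are smooth and the partition of unity $\lambda_v$ has at most $n$ nonzero terms at a point. These maps and their $s$-derivatives have thin images. In the first box add $s\zeta+\zeta'$, choosing first $\zeta$ and then $\zeta'$ small and outside a null set.

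By Baire's theorem, a dense set of tuples satisfies the condition along a sequence $\eta\to0$, hence on all the intervals $[s_{j-1},s_j)$. Take such a tuple near the Hermite interpolant. Replace $f$ by $f+\chi(\hat h-f)$, where $\chi$ is a cutoff fixed in advance, equal to $1$ near the cores and supported in slightly larger cores. ∎

**Lemma 4.** *The set $\mathcal I$ of injective $f\in\mathcal D^m$ with $\dot f\ne0$ on $X'$ is a dense $G_\delta$.*

*Proof.* Restriction to $E$ is open. By (D1), a generic $f$ is therefore injective on $E$, and a dense set of $f$ maps $E$ into a polyhedron of dimension at most $n$. Boxes miss $E$. So by Lemma 3, each of the open conditions $f(K)\cap f(E)=\emptyset$, $f(K)\cap f(K')=\emptyset$, and $\dot f\neq0$ on $K$ is dense. Countably many cores and pairs of cores account for all points and all distinct pairs in $X'$. ∎

Let $\mathcal P=\{(f,F)\in\mathcal I\times C_0:\dot f=F\circ f\}$. This is a Polish space. By Tietze's theorem, for any $g\in\mathcal I$ and $F\in C_0$ there is $G$ with
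$$(g,G)\in\mathcal P,\qquad \sup|G-F|\le\sup|\dot g-F\circ g|.\tag{3}$$
In particular, the projection $\mathcal P\to\mathcal I$ is onto and open.

### A.2 Uniqueness at Equilibria

**Lemma 5.** *For a generic $(f,F)\in\mathcal P$, every solution starting in $f(E)$ is constant.*

*Proof.* Assume $E\neq\emptyset$. Consider the pairs whose solutions from $f(E)$ stay at distance less than $\epsilon$ from $f(E)$ during $[0,1]$. By (K) they form an open set. Since $F=0$ on $f(E)$, it suffices to show that this set is dense for every $\epsilon$. Start with any pair $(f,F)$.

*Coordinates.* Perturb $f$ so that $P=f(E)$ lies in a polyhedron of dimension at most $n$. Near $0$, the set $P-P$ lies in finitely many proper subspaces. Choose orthonormal coordinates $z=(z^1,z')$ whose first axis $e_1$ lies in none of them. For some $L\ge1$ and all sufficiently close $p,\tilde p\in P$,
$$|p^1-\tilde p^1|\le L|p'-\tilde p'|.\tag{4}$$
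Put $\nu(z)=|z^1|+3L|z'|$ and $\Lambda(z)=\min_{p\in P}\nu(z-p)$.

Let $\mathcal W$ be the set of $(z,v)$ such that $v^1+3L|v'|<6\Lambda(z)$ and every minimizer $p$ has $p^1<z^1$. It is open. If $(z,v)\in\mathcal W$ and $0\le c\le1$, then along a curve through $z$ with velocity $cv$, the upper right derivative of $\Lambda$ is at most $6\Lambda(z)$.

*A model near $E$.* The function $k=\Lambda\circ f+\nu(\dot f)+d(\cdot,E)$ vanishes exactly on $E$. So does
$$h(x)=8\int_0^\infty e^{-t}\max_{0\le s\le1}k(\phi_{t+s}x)\,dt .$$
We have $h\in\mathcal D^1$, $\dot h\le h$ and $h\ge4k\circ\phi_1$. Set $u=f\circ\phi_1+he_1$. We claim that $(u,\dot u)\in\mathcal W$ at points of $X'$ close to $E$.

Write $u=p+he_1+e$ with $p\in P$ and $\nu(e)\le h/4$. Any minimizer $\tilde p$ for $u$ has $\nu(u-\tilde p)\le5h/4$. Hence $L|p'-\tilde p'|\le h/2$, and (4) gives $u^1-\tilde p^1\ge h/4$. In particular, $\Lambda(u)\ge h/4$. The claim now follows from
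$$\dot u^1+3L|\dot u'|\le\nu(\dot f\circ\phi_1)+\dot h\le5h/4\le5\Lambda(u).$$

*Inserting the model.* The map $w=u-f$ and its derivative vanish on $E$. Take a cutoff $\chi$ equal to $1$ near $E$ and supported where $|\dot w|$ is small. Then take a smooth $\kappa:\mathbb R\to\mathbb R$ with $\kappa(s)=s$ near $0$, $|\kappa'|\le1$ and $\sup|\kappa|$ very small. Applying $\kappa$ coordinatewise, $g=f+\chi\kappa(w)$ is close to $f$ in $\mathcal D^m$ and equals $u$ near $E$.

Apply Lemma 3 finitely many times, to cores covering the complement of a small neighborhood of $E$. This gives $g^{-1}(P)=E$, while $g=u$ still holds near $E$.

*The barrier.* For small $\lambda>0$, we have $(g,\dot g)\in\mathcal W$ wherever $g$ lies in the shell $\mathcal S=\{\lambda\le\Lambda\le e^7\lambda\}$. The same holds for a sufficiently close $\tilde g\in\mathcal I$, which also has $\Lambda\circ\tilde g<\lambda$ on $E$. Choose $G$ for $\tilde g$ by (3).

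The compact set $\{z\in\mathcal S:(z,G(z))\notin\mathcal W\}$ misses $\tilde g(X)$. Multiply $G$ by a continuous function with values in $[0,1]$ that vanishes on this set and equals $1$ on $\tilde g(X)\cup\{\Lambda\ge e^8\lambda\}$. The change is small, because $G$ is small near $P$. Solutions now need time at least $7/6$ to cross $\mathcal S$ outward. For small $\lambda$, the new pair has the required property. ∎

Fix such a pair $(f,F)$, and put $Z=f(E)$. Choose a continuous $\gamma\ge0$ on $\mathbb R^m$ that vanishes exactly on $Z$, tends to $0$ at infinity, and has the following properties. It may be taken as small as we like.

**(G1)** If $G$ is continuous and $|G-F|\le\gamma$, its solutions from $Z$ are constant.

**(G2)** $F\ne0$ on the set $\mathcal N=\bigcup_{z\in f(X')}\bar B(z,\gamma(z))$.

For (G1), use (K) to choose successively $r_k\downarrow0$ and $\delta_k>0$ so that no curve with $|\dot z-F(z)|\le\delta_k$ travels from distance $r_{k+1}$ to distance $r_k$ from $Z$ within unit time. Require $\gamma\le\delta_k$ on that shell. For (G2), require $\gamma\le\frac12\operatorname{dist}(\cdot,F^{-1}(0))+\operatorname{dist}(\cdot,f(X))$. Note that $\mathcal N\cup Z$ is compact.

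All pairs $(g,G)$ constructed below will satisfy
$$|g-f|\le\gamma\circ f,\qquad|G-F|\le\gamma.\tag{5}$$

### A.3 Kicks with Small Modulus

Put $q=m-1\ge2n$. Write points of $\mathbb R^m$ as $(t,y)\in\mathbb R\times\mathbb R^q$, and let $e_1=(1,0)$. The *end map* of a compactly supported time-dependent field $H(t,y)$ on $\mathbb R^q$ is its flow from $t=-\infty$ to $t=+\infty$.

**Lemma 6 (Small isotopies are cheap).** *Let $I$ be a bounded open interval and $\delta>0$. The following holds for all sufficiently small $\rho$. If $H\in C_c^\infty((0,1)\times\mathbb R^q,\mathbb R^q)$ and $|H|\le\rho$, then some $H'\in C_c^\infty(I\times\mathbb R^q,\mathbb R^q)$ has the same end map and $\|H'\|_\omega\le\delta$. Its spatial support lies within $5\rho$ of that of $H$.*

*Proof.* Take a smooth partition of unity $\chi_1,\dots,\chi_N$ on $\mathbb R^q$, with $N=N(q)$, such that each $\chi_j$ is supported in balls of radius $\rho$ whose centers are at least $20\rho$ apart. Let $\Psi^j_t$ be the flow of $(\chi_1+\dots+\chi_j)H$. It moves points by at most $\rho$.

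The isotopy $(\Psi_t^{j-1})^{-1}\Psi^j_t$ is generated by the pullback of $\chi_jH$. It is therefore supported in the concentric balls of radius $2\rho$, and only balls meeting the support of $H$ contribute. The end maps of these $N$ isotopies compose to that of $H$, so we can run them in succession. A sum of fields with disjoint supports has at most twice the largest norm. It thus suffices to treat an isotopy supported in $B(0,2\rho)$, using a field supported in $B(0,4\rho)$ and the time $|I|/N$.

By concavity, a field with Lipschitz constant $L$ and size at most $Ls$, where $s\le1$, has
$$\|\cdot\|_\omega\le C\,Ls/\omega(s).\tag{6}$$
Fix $Y\in C_c^\infty((0,1)\times B(0,2),\mathbb R^q)$ whose end map is $y\mapsto y/2$ on the unit ball. For $i\ge0$ put $s_i=2^{1-i}\rho$ and $\tau_i=\Theta s_i/\omega(s_i)$, with $\Theta$ large. The field
$$(s_i/\tau_i)\,Y(t/\tau_i,y/s_i)$$
halves $B(0,s_i)$ in time $\tau_i$. Since $s_i\le\tau_i$, its Lipschitz constant in $(t,y)$ is $O(1/\tau_i)$. By (6) its norm is $O(1/\Theta)$. Also,
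$$\sum_i\tau_i\le2\Theta\int_0^{2\rho}\frac{ds}{\omega(s)} .$$
Choose $\Theta$ so that the norms are small, and then $\rho$ so that this sum is below $|I|/(3N)$.

Perform $k$ halvings, run the given isotopy rescaled by $2^{-k}$ in time $|I|/(3N)$, and undo the halvings. The end map is unchanged. The middle field has size $O(s_k)$ and a Lipschitz constant bounded independently of $k$. By (6), its norm tends to $0$ as $k\to\infty$. ∎

For $A\in C_c^\infty(\mathbb R^m,\mathbb R^m)$ with $|A|\le\frac12$, let $\Gamma_A(t,y)$ solve $\partial_t\Gamma=e_1+A(\Gamma)$ and equal $(t,y)$ for $t\ll0$. After passing the support of $A$, it equals $(t,y)+J_A(y)$. We call $A$ a *kick* and $J_A$ its *jump*.

**Lemma 7 (Realizing a jump).** *Let $I$ be a bounded open interval and $0<\delta\le\frac12$. Let $K\subset U\subset\mathbb R^q$ be concentric balls, $K$ closed and $U$ open. There is $\rho>0$ with the following property.*

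*Let $\Sigma$ be compact with $\dim\Sigma\le n-1$. Let $y:\Sigma\to\mathbb R^q$ and $J:\Sigma\to\mathbb R^m$ be continuous, with $|J|\le\rho$ and $J=0$ off $y^{-1}(K)$. For every $\eta>0$ there are a kick $A$ supported in $I\times U$ and a continuous $\tilde y:\Sigma\to\mathbb R^q$ such that*
$$\|A\|_\omega\le\delta,\qquad|\tilde y-y|<\eta,\qquad|J_A\circ\tilde y-J|<\eta .$$
*Moreover, $\tilde y=y$ off $y^{-1}(U)$, and the fibers of $\tilde y$ over $K$ have diameter less than $\eta$.*

*Proof.* Choose open balls $K\subset U_0\Subset U_1\Subset U$, and split $I$ into consecutive intervals $I_1,\dots,I_4$.

*The time component.* Let $a=\epsilon a_0$, where $a_0\in C_c^\infty(U_1)$ equals the first coordinate of $\mathbb R^q$ on $U_0$. If $b(t)$ is a bump of integral $1$, the field $e_1/(1\mp b(t)a(y))$ has jump $\pm a(y)e_1$. Use the jump $-a$ on $I_1$ and $+a$ on $I_3$. Fix $\epsilon\le1$ so that both kicks have norm at most $\delta/4$.

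Write $J=(J^t,J^y)$, and put
$$y_0=y,\qquad y_1=y+\epsilon^{-1}J^t\cdot(1,0,\dots,0),\qquad y_2=y+J^y .$$
For small $\rho$, we have $a(y_1)-a(y_0)=J^t$. It remains to carry an approximation $\tilde y$ of $y_0$ close to $y_1$ during $I_2$, and then close to $y_2$ during $I_4$.

*General position.* Take a fine partition of unity $\lambda_v$ on $\Sigma$ with at most $n$ nonzero terms at a point, and points $\sigma_v\in\operatorname{supp}\lambda_v$. Choose $b_{v,j}$ close to $y_j(\sigma_v)$ for $j=0,1,2$, keeping the three equal when $y(\sigma_v)\notin K$. Move each vertex linearly from $b_{v,0}$ to $b_{v,1}$, and then to $b_{v,2}$.

Affine dependence of at most $2n$ points in $\mathbb R^q$ has codimension at least $q-2n+2\ge2$. At each time, the configuration is a surjective linear function of the chosen points. For a generic choice, every set of at most $2n$ vertices is therefore independent at all times.

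The moving nerve is then embedded, with a uniformly Lipschitz inverse. In particular, $\tilde y=\sum\lambda_vb_{v,0}$ has small fibers. On each of the two legs, the velocity is a Lipschitz function of time and position. It is $O(\rho/\epsilon)$ and vanishes outside an $O(\rho/\epsilon)$-neighborhood of $K$.

Extend the velocity to a Lipschitz field, truncate it and cut it off, keeping bounds of this form. Then smooth it and cut it off near the two end times. By Gronwall's inequality, these last changes alter the end map arbitrarily little. For small $\rho$, Lemma 6 replaces the two fields by fields $H'$ of norm at most $\delta/4$, supported in $I_2\times U_0$ and $I_4\times U_0$. Use the kicks $(0,H')$.

Finally, multiply $\tilde y-y$ by a cutoff in $y$ that equals $1$ near $\bar U_1$ and $0$ off $U$. If the approximation is fine enough, the affected points stay outside $U_1$, where both $J_A$ and $J$ vanish. ∎

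### A.4 Windows and Transport of the Defect

Below, $G$ is smooth off $Z$ and zero on $Z$. The set $\Omega=\{G\ne0\}$ contains $\mathcal N$ and will not change. The map $g$ is continuous, satisfies (5), and has a continuous derivative along orbits on $X'$. Its *defect* is $\dot g-G\circ g$.

A *chart* is a compact cylinder $[t_0,t_1]\times\bar B$ in $\Omega$, with $B\subset\mathbb R^q$ an open ball, whose coordinates extend smoothly to a neighborhood and satisfy $G=ce_1$ for a constant $c>0$. In a chart we use the relative defect $R=\dot g/c-e_1$.

**Transport.** Let $\psi:X\to[0,1]$ be continuous, with $g(\operatorname{supp}\psi)$ in the interior of a chart. Let $\alpha(t)$ be smooth, equal to $0$ near $t_0$ and to $1$ on $g(\operatorname{supp}\psi)$. If $|R|$ is small, orbits cross the chart in the $t$ direction, and those meeting $\operatorname{supp}\psi$ keep away from its side. Let $\tau(x)$ be the exit time, and put
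$$w(x)=c\int_0^{\tau(x)}(\psi R)(\phi_sx)\,ds.\tag{7}$$
This function is continuous, vanishes near the side and the exit face, and satisfies $\dot w=-c\psi R$. Replacing $g$ by $g+\alpha(t)w$, where $t$ is the first coordinate of $g$, changes $R$ to
$$(1-\psi)R+\alpha'(t)(1+R^t)\,w .$$
Thus the defect disappears where $\psi=1$ and is created only where $\alpha'\ne0$. The displacement and the created defect are $O(\sup|\psi R|)$. The constant depends only on $t_1-t_0$ and $\alpha$.

A *window* is a chart $W=[-a,a]\times\bar B$. Its *downstream half* is $W^+=(0,a)\times B$, and its *central disc* is $\{0\}\times\bar B$.

**Definition.** A *state* consists of $g$, $G$, disjoint windows $W_i$ that are locally finite in $\Omega$, and compact cylinders $C_i=[b_i,b_i']\times K_i\subset W_i^+$, with $K_i$ a closed ball concentric with $B_i$. We require:

**(S1)** The defect vanishes off $g^{-1}(\bigcup C_i)$.

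**(S2)** There is a locally finite family of compact subsets of $\Omega$ such that each point of $\Omega$ is joined to some $W_i^+$ by a backward $G$-orbit segment lying in one of them.

We say that a quantity is *as small as we wish* if it can be made smaller than any prescribed positive continuous function on $\Omega$.

**Lemma 8 (One step).** *There is a threshold $\rho(W,C,\delta)>0$, depending only on $\delta$ and the coordinate descriptions of $W$ and $C$, with the following property. For any state we can fix windows $W_i'=[-a_i',a_i']\times\bar B_i$, where $a_i'=\min(a_i/8,b_i/3)$, and cylinders $C_i'$. If $|R|\le\rho(W_i,C_i,\delta_i)$ in each $W_i$, there is then a state $(g',G',W_i',C_i')$ such that:*

*(a) $G'=G+\sum c_iA_i$, where $A_i$ is supported in $(-a_i,-a_i')\times B_i$ and $\|A_i\|_\omega\le\delta_i$ in coordinates. If $W_i$ misses $g(X)$, then $A_i=0$.*

*(b) $g'$ is obtained by moving points within each $W_i$ by at most $\delta_i$, followed by a change as small as we wish.*

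*(c) The new defect is as small as we wish.*

*(d) If $g'(x)=g'(x')$ lies in $D_i=\{-4a_i'\}\times K_i$, then $d(\phi_sx,\phi_sx')$ is as small as we wish, where $s=6a_i'/c_i$.*

*The smallness in (b)–(d) may be prescribed after $W_i'$ and $C_i'$ are fixed.*

*Proof.* *Inside one window.* Drop the index, and write $g(x)=(t,y)$. Let $U$ be the ball whose radius is midway between those of $K$ and $B$. Put $\Sigma=g^{-1}(\{2a'\}\times\bar B)$. By Lemma 2, $\dim\Sigma\le n-1$.

There is no defect where $t\le2a'$. Such a point $x$ therefore reaches $\Sigma$ at $\sigma(x)=\phi_{(2a'-t)/c}\,x$, with $y$ unchanged. Define $w$ by (7), with $\psi=1$ on the support of the defect in $W$, and put $J=w|_\Sigma$. Then $J$ is $O(\sup|R|)$ and vanishes where $y\notin K$.

Apply Lemma 7 with $I=(-3a',-2a')$ and a small $\eta$, taking $A=0$ if $\Sigma$ is empty. Put
$$\mu=(0,\tilde y-y)+J_A\circ\tilde y-J,\qquad\text{so that }|\mu|<2\eta .$$
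Let $\alpha_0$ rise from $0$ to $1$ on $[-7a',-6a']$, and let $\alpha_1$ fall from $1$ to $0$ on $[a'/3,2a'/3]$. Define
$$g'(x)=\begin{cases}\Gamma_A\big(t,\;y+\alpha_0(t)(\tilde y(\sigma(x))-y)\big),&t\le0,\\ g(x)+w(x)+\alpha_1(t)\,\mu(\sigma(x)),&t\ge0.\end{cases}$$
The two formulas agree near $t=0$, and $g'=g$ near $\partial W$. If we use a smaller $\delta$ in Lemma 7 and take the threshold small enough, points remain in $W$ and move by at most $\delta$.

For $G'=c(e_1+A)$, the defect of $g'$ is $O(\eta)$ and occurs only where $\alpha_0$ or $\alpha_1$ varies. The first part lies over a compact set $C^-\subset[-7a',-6a']\times B$. The second lies over a compact subset of $W'^+$. Both sets can be chosen independently of $\eta$ and $A$. Property (d) follows from the fiber bound in Lemma 7.

*Removing the defect over $C_i^-$.* Follow a point of $C_i^-$ backward under $G$. It leaves $W_i$ through the entrance face. A backward orbit can enter an open cylinder $(-a_j,a_j)\times B_j$ only through its exit face. So by (S2) it reaches some $W_j'^+$ without meeting any of the sets $[-5a_k',-a_k']\times\bar U_k$. These sets contain all new kicks and all discs $D_k$.

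Cover $C_i^-$ by finitely many thin charts around such segments, still avoiding those sets. They are charts for both $G$ and $G'$, and they do not depend on the $\eta_k$ or the $A_k$. By (S2), they can be taken locally finite.

Transport the defect over $C_i^-$ through these charts. Take each $\psi$ supported near $g'^{-1}(C_i^-)$, with the sets $\{\psi=1\}$ covering that preimage, and let each $\alpha$ rise inside the relevant $W_j'^+$. Each move has size $O(\eta_i)$, with a constant independent of the kicks, and each compact subset of $\Omega$ is affected by finitely many moves.

The remaining defect thus lies over fixed cylinders $C_j'\subset W_j'^+$. Taking the $\eta_i$ small gives (b)–(d). The same backward segments prove (S2) for the new state, once each compact set in (S2) is enlarged by the old windows that it meets. ∎

**Lemma 9 (The first step).** *There is a state to which Lemma 8 applies, with a result satisfying $|g'-f|\le\frac12\gamma\circ f$ and $|G'-F|\le\frac12\gamma$.*

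*Proof.* Let $\beta$ be a small positive continuous function off $Z$. Choose $G$ smooth off $Z$, with $|G-F|\le\gamma/4$ everywhere and $|G-F|\le\beta|F|$ on $\mathcal N$. By (G2), $\Omega=\{G\ne0\}$ contains $\mathcal N$.

*Charts.* Take a sufficiently small $\frac1{100}$-Lipschitz function $\ell:\Omega\to(0,1)$, with $\ell\le\frac1{100}\operatorname{dist}(\cdot,\mathbb R^m\setminus\Omega)$. Choose a maximal disjoint family of balls $B(z_i,\ell_i/4)$, where $\ell_i=\ell(z_i)$. Flow the disc through $z_i$ normal to $G(z_i)$ to obtain a chart $[-5,5]\times\bar B(0,5)$ with $c_i=|G(z_i)|/\ell_i$. After scaling by $\ell_i$, it is arbitrarily $C^1$-close to an isometry.

The unit cylinders $[-1,1]\times\bar B(0,1)$ of these charts cover $\Omega$. Each chart meets at most $N=N(m)$ others. Their scales are within a factor $2$ of its own, and their axes are almost parallel to its axis.

*Windows.* Put $a=1/(8N)$. Successively choose $s_i\in[-4,-3]$ so that the windows
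$$W_i=[s_i-a,s_i+a]\times\bar B(0,4)$$
are disjoint. This is possible because an earlier window has $t$-extent at most $5a$ in chart $i$, and so excludes values of $s_i$ only in an interval of length $7a$.

*Concentrating the defect.* Color the charts with $N+1$ colors so that charts of one color are disjoint. Starting from $g=f$, apply transport color by color. In chart $i$, let $\psi_i=1$ where $f$ lies in the unit cylinder, and support $\psi_i$ where $f$ lies in the doubled cylinder. Let $\alpha_i$ rise on $[s_i+a/3,s_i+2a/3]$.

There are $N+1$ rounds, and their constants depend only on $m$. For small $\ell$, the functions $\beta$ and $\gamma$ vary by at most a factor $2$ along any chain of $N+2$ charts. So in chart $i$ both $|g-f|$ and $|R|$ remain below $C(m)\beta(z_i)$.

The original defect is multiplied by $\prod(1-\psi_i)=0$. The created defect lies over
$$C_i=[s_i+a/4,s_i+3a/4]\times\bar B(0,3).$$
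This is a state, with the charts as the compact sets in (S2).

Up to translation, all $(W_i,C_i)$ have one coordinate description, which depends only on $m$. Their threshold is thus a function of $\delta$ alone, known before $G$ is chosen. We can therefore choose $\beta$ at the outset so that Lemma 8 applies with $\delta_i$ a small constant multiple of $\gamma(z_i)$. In $\mathbb R^m$, the kicks then have size $O(|G|\delta_i)$ and the moves have size $O(\ell_i\delta_i)$. This gives the stated bounds. ∎

### A.5 Passing to the Limit

After the first step, measure the distance between pairs by
$$\sup_{X'}\frac{|g-\hat g|}{\gamma\circ f}+\sup_{\mathbb R^m\setminus Z}\frac{|G-\hat G|}{\gamma}+\|G-\hat G\|_\omega.\tag{8}$$
A fixed smooth chart changes $\|\cdot\|_\omega$ by a bounded factor. By Lemma 8(c), we can prescribe the numbers $\delta_i$ one step in advance. Iterate so that the $k$-th step, $k\ge2$, moves the pair by less than $2^{-k-2}$ and leaves a defect below $2^{-k}$. Call the limit of such an iteration a *completion*.

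**Lemma 10.** *A completion $(g,G)$ has $g\in\mathcal D^m$ and $\dot g=G\circ g$. The field $G$ is forward unique, and it is locally $\omega$-continuous off $Z$.*

*Proof.* The defects tend to zero, so $g(\phi_tx)$ solves $\dot z=G(z)$ while the orbit is in $X'$. By continuity this extends up to and beyond arrival in $E$, since $G=0$ on $Z$.

Kicks occur only in windows that meet $\mathcal N$. These windows are locally finite in $\mathbb R^m\setminus Z$, because $\mathcal N\cup Z$ is closed and windows approaching $\partial\Omega$ have diameters tending to zero. Hence $G$ is smooth off $Z$ and the central discs of these windows. Convergence in (8) gives local $\omega$-continuity off $Z$.

Forward uniqueness is a local property. It holds on $Z$ by (G1), and it holds wherever $G$ is smooth. Near a central disc, the first component of $G$ is positive, and $G=ce_1$ for $t\ge0$. A solution from the disc therefore enters $t>0$ at once and is a straight line there. ∎

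Put $X_j=\{x:d(x,E)\ge1/j\}$, with $X_j=X$ if $E=\emptyset$. Let
$$o_j=\sup\{d(x,\phi_sx):x\in X,\ s\le1/j\},$$
which tends to $0$.

**Lemma 11 (Small fibers).** *For every $j$, each completion is approximated in (8) by completions $(\hat g,\hat G)$ such that*
$$x\in X_j,\quad\hat g(x)=\hat g(x')\quad\Longrightarrow\quad d(x,x')<1/j+4o_j.\tag{9}$$

*Proof.* *New windows.* Let $(g,G)$ be a completion. For $x\in X_j$, the curve $g(\phi_sx)$ meets the central discs at isolated times while it is in $\Omega$. At some time in $(0,1/j)$ it therefore crosses a small transversal disc in $\Omega$ that misses all central discs. By compactness, finitely many such discs serve all of $X_j$.

They can be made disjoint. Cover each disc in turn by small subdiscs, and slide these along the smooth flow by distinct short times so that they miss the discs already chosen. This is possible because orbits meet those discs at isolated times.

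Thicken the discs into thin disjoint windows that miss the old central discs. Choose their cylinders $C_i$ so wide that each curve from $X_j$ traverses some $[-a_i,a_i]\times\operatorname{int}K_i$ before time $1/j$. For every $\hat g$ close enough to $g$, each curve $\hat g(\phi_sx)$ with $x\in X_j$ then meets the disc $D_i$ of a new window before time $1/j$.

*Restarting.* Return to a late state of the iteration that produced $(g,G)$. Its windows miss the new ones, and near the new ones its field equals $G$ and its defect is zero. Add the new windows and continue the iteration, with very small $\delta_i$ on them. The resulting completion $(\hat g,\hat G)$ is as close to $(g,G)$ as we like.

Let $g_1$ be the map after the first of these steps, and put $s_i=6a_i'/c_i\le1/j$. By Lemma 8(d) and compactness, there is $\mu>0$ such that, for each new window,
$$z\in D_i,\quad|g_1(x)-z|\le\mu,\quad|g_1(x')-z|\le\mu\quad\Longrightarrow\quad d(\phi_{s_i}x,\phi_{s_i}x')<1/j .$$
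Decrease $\mu$ below the distance from these discs to the windows that remain after this step.

In all later steps, make the final small changes in Lemma 8(b) sum to less than $\mu$. A point that lies in a window at any later step then ends within $\mu$ of the remaining windows. So a point with $\hat g(x)\in D_i$ never did, and it satisfies $|\hat g(x)-g_1(x)|<\mu$. The fibers of $\hat g$ over $D_i$ therefore have diameter less than $1/j+2o_j$.

Now let $x\in X_j$ and $\hat g(x)=\hat g(x')$. By forward uniqueness, $\hat g(\phi_sx)=\hat g(\phi_sx')$ for all $s\ge0$. For some $s\le1/j$ this point lies in one of the discs $D_i$. This proves (9). ∎

### A.6 Summary

Apply Lemma 11 for $j=1,2,\dots$ to obtain completions $(g_j,G_j)$. Condition (9) is open in the uniform topology. By (K), so is the following condition: any two solutions with a common initial point in $\bar B(0,j)$ stay at distance less than $1/j$ on $[0,1]$. By Lemmas 10 and 11, the pair $(g_j,G_j)$ satisfies both.

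Choose the subsequent changes so small that both conditions persist in the limit, and so that their total size in (8) is below $1/4$. The limit $(g,G)$ then satisfies (5). We verify the four conditions.

- **(C-1).** By (5), $g=f$ on $E$ and $g(X')$ misses $Z$. By (9) for all $j$, $g$ is injective on $X'$. Hence $g$ embeds the compact space $X$.
- **(C-2).** The integral form of $\dot g_j=G_j\circ g_j$ passes to the uniform limit.
- **(C-3).** The second open condition holds for every $j$.
- **(C-4).** This follows from Lemma 10 and convergence in (8).

Forward uniqueness and injectivity give $\dot g\ne0$ on $X'$, so $(g,G)\in\mathcal P$. The pair $(f,F)$ was generic and $\gamma$ was arbitrarily small. Hence the pairs satisfying (C-1)–(C-4) are dense in $\mathcal P$, and their encoders are dense in $\mathcal D^m$.

Finally, the forward unique pairs form a $G_\delta$ in $\mathcal P$, which we have shown to be dense. Its projection to $\mathcal I$ is analytic, so it has the Baire property [11, Theorem 21.6]. The projection map is continuous and open by (3), so preimages of meager sets are meager. The projected set therefore cannot be meager in any nonempty open subset of $\mathcal I$. It is thus residual in $\mathcal I$, and by Lemma 4 it is residual in $\mathcal D^m$. This proves Theorem 1. ∎
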